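\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Threshold for Fading Memory in Linear Equilibria of the Linear-Quadratic Leader-Follower Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when closed-loop strategies with memory can improve on feedback strategies if the leader cannot commit. We consider infinite-horizon linear-quadratic games with discount factor $\beta<1$, in which the follower sees the leader's current control and the two stage costs are proportional up to a factor $\kappa>1$. Strategies are linear in the whole history, and the gains on each past date tend to zero. They may vary in time, provided the cost of a single deviation stays bounded. Let $\lambda$ be the elliptic modular lambda function at the nome $1/\kappa$. If $\beta\le\lambda$, every subgame-perfect equilibrium in this class is a feedback equilibrium. If $\beta>\lambda$, it depends on the state and on fewer than $m\log\lambda/\log\beta$ further variables, where $m$ is the smaller control dimension. Both statements are best possible over all such games. For every $\beta>\lambda$ there are also a game and an initial state at which memory gives the leader its team optimum, while no time-invariant linear feedback equilibrium does.
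\end{abstract}

\section{Introduction}

Leader-follower games describe a regulator, a government or a dominant firm that acts ahead of the agent it wants to influence. In a dynamic game the outcome depends on what the players remember and on whether the leader can bind its future actions \cite{BO}.

If the leader can commit, memory is powerful. Ba\c{s}ar and Selbuz \cite{BS} gave conditions under which linear strategies with memory enforce a team solution of a linear-quadratic (LQ) game, and Tolwinski \cite{Tol} obtained a closed-loop solution from threats. A stochastic problem in continuous time is treated in \cite{HHHP}. Such solutions need not satisfy the principle of optimality: after a deviation, the leader may prefer not to do what it announced.

Without commitment, the standard solution is the feedback Stackelberg strategy of Simaan and Cruz \cite{SC}. It is optimal stage by stage, is computed from Riccati equations, and uses no memory. Other time-consistent formulations appear in \cite{NLZ,LMW}. Li, Xu and Zhang \cite{LXZ} sought the advantages of both approaches. They proposed linear strategies with one-step memory, computed by a backward Riccati recursion in which the follower reacts to the leader's current control. In their example both players pay less than under feedback. This raises the question studied here. Can linear strategies with memory, of any length, improve on feedback while remaining optimal at every stage? If so, how much memory can they use?

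The closest earlier results come from the theory of games with sequential moves. Bhaskar and Vega-Redondo \cite{BV} and Bhaskar, Mailath and Morris \cite{BMM} showed that \emph{bounded} memory forces Markov behavior, once indifferences are removed by memory costs or payoff perturbations. Their idea is that a player ignores the oldest observation if all later movers ignore it. This argument cannot start when memory only fades, since no observation is ever dropped. With unrestricted memory, Lagunoff and Matsui \cite{LM} proved an anti-folk theorem for identical payoffs, whereas Yoon \cite{Yoon} proved a folk theorem for patient players with nonequivalent payoffs. These results suggest a boundary in terms of patience and conflict of interest.

We find this boundary for linear strategies with fading memory, under the assumptions of Section 2. Let $\beta<1$ be the discount factor, let the two stage costs be proportional up to a factor $\kappa>1$, and put
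\begin{equation}\label{lam}
\lambda=\lambda(\kappa)=\frac{16}{\kappa}\prod_{j\ge1}\left(\frac{1+\kappa^{-2j}}{1+\kappa^{1-2j}}\right)^{8}\in(0,1).
\end{equation}
This is the square of the elliptic modulus with nome $1/\kappa$. Over all such games, the largest number of variables that an equilibrium can remember in addition to the state is exactly
\[
0\quad\text{if }\beta\le\lambda,\qquad\qquad
\left\lceil m\,\frac{\log\lambda}{\log\beta}\right\rceil-1\quad\text{if }\beta>\lambda,
\]
where $m$ is the smaller control dimension (Theorems \ref{t1} and \ref{t2}). The bound does not involve the dynamics or the state dimension. As soon as $\beta>\lambda$, there is a game in which, from a suitable initial state, memory fully replaces commitment and time-invariant linear feedback does not (Theorem \ref{t3}). The key technique is to write the two best responses as orthogonal projections for two different inner products, and to map an ellipse that controls their product onto the unit disc.

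Section 2 states the problem. Section 3 contains the results and proofs. Section 4 gives numerical examples, and Section 5 concludes.

Throughout, $x'$ is the transpose of $x$, $|x|$ is its Euclidean norm, and $\lceil t\rceil$ is the least integer not below $t$. The index $i\in\{f,l\}$ denotes the follower or the leader.

\section{Problem Statement}

Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+B_1u^f_k+B_2u^l_k,\qquad k\ge0,
\end{equation}
with $x_k\in\R^n$, $u^f_k\in\R^{m_1}$ and $u^l_k\in\R^{m_2}$. Write $u_k=(u^l_k,u^f_k)$ and $m=\min(m_1,m_2)$. Player $i$ minimizes $J^i=\sum_{k\ge0}\beta^kc^i(x_k,u_k)$, where $0<\beta\le1$ and
\begin{align*}
c^f(x,u)&=x'Qx+(u^f)'R_1u^f+(u^l)'R_2u^l,\\
c^l(x,u)&=x'\bar Qx+(u^f)'\bar R_1u^f+(u^l)'\bar R_2u^l.
\end{align*}
The state weights are positive semi-definite and the control weights are positive definite. For $\kappa>1$, the game has \emph{conflict at most $\kappa$} if
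\begin{equation}\label{conf}
a\,c^l\le c^f\le a\kappa\,c^l\qquad\text{for some }a>0.
\end{equation}
Such a $\kappa$ exists whenever $Q$ and $\bar Q$ have the same kernel.

At each stage the leader moves first, and the follower moves after seeing $u^l_k$. A \emph{history} consists of an arbitrary $x_0$ and arbitrary values of the controls chosen so far. We consider linear closed-loop strategies with unlimited memory:
\begin{align}
u^l_k&=\sum_{j\le k}\bar G_{k,j}x_j+\sum_{j<k}\bar H_{k,j}u_j,\label{sl}\\
u^f_k&=\sum_{j\le k}G_{k,j}x_j+\sum_{j<k}H_{k,j}u_j+M_ku^l_k.\label{sf}
\end{align}
They are \emph{time-invariant} if $M_k$ is constant and the other gains depend only on $k-j$. For $\sigma>0$, they are \emph{$\sigma$-fading} if, for each fixed $j$, the gains $G_{k,j},\bar G_{k,j},H_{k,j},\bar H_{k,j}$ are $o(\sigma^k)$ as $k\to\infty$. The Introduction describes the case $\sigma=1$, where no rate of decay is required. We assume
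\[
\rho:=\sigma\sqrt\beta<1,
\]
which also covers undiscounted games with exponentially fading memory.

\begin{definition}
The pair \eqref{sl}--\eqref{sf} is an \emph{equilibrium} if:
\begin{itemize}
\item[(E1)] After every history the remaining costs are finite, and the player who is to move cannot lower its cost by changing its present and future controls against the other's strategy.
\item[(E2)] There is a constant $C_0$ such that, if $x_0=0$ and the only departure from the strategies is that one player adds $\eta$ to its control at stage $k$, then $J^f,J^l\le C_0\beta^k|\eta|^2$.
\end{itemize}
\end{definition}

Condition (E1) is subgame perfection. For time-invariant strategies, (E2) follows from (E1).

Consider the histories that end just before the leader's move at stage $\tau$ and have $x_\tau=0$. Let $\V_\tau$ be the linear space of the equilibrium continuations $(u_k)_{k\ge\tau}$ of these histories. We call
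\[
p_\tau=\dim\V_\tau
\]
the \emph{memory dimension} at stage $\tau$. By linearity, all $p_\tau$ vanish if and only if there are matrices $\bar K_k,K_k$ such that
\[
u^l_k=\bar K_kx_k,\qquad u^f_k=K_kx_k+M_ku^l_k
\]
at every history. We then speak of a \emph{feedback equilibrium}.

\begin{problem}\label{p1}
Given $\beta,\sigma,\kappa,m_1,m_2$, find the largest memory dimension of a $\sigma$-fading equilibrium, over all games with conflict at most $\kappa$ and any state dimension.
\end{problem}

\begin{remark}\label{real}
The number $p_k$ counts the variables that must be stored besides $x_k$. The histories with $x_k=0$ and zero continuation form a subspace $\mathcal N_k$ of codimension $p_k$ in $\{x_k=0\}$. Choose a linear function $\xi_k\in\R^{p_k}$ of the history with $\mathcal N_k=\{x_k=0,\ \xi_k=0\}$. Then $u^l_k$ and $u^f_k-M_ku^l_k$ are linear in $(x_k,\xi_k)$. A history in $\mathcal N_k$ followed by $u_k=0$ lies in $\mathcal N_{k+1}$, so $\xi_{k+1}$ is linear in $(x_k,\xi_k,u_k)$. The equilibrium is therefore a feedback equilibrium in the enlarged state $(x_k,\xi_k)$.
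\end{remark}

\begin{remark}
On a finite horizon, backward induction and strict convexity show that the feedback solution is the only subgame-perfect one. Thus Problem \ref{p1} is nontrivial only on the infinite horizon.
\end{remark}

\section{Main Result}

We begin with a lemma on two projections. Put $r=\sqrt\kappa$. Let $E\subset\mathbb C$ be the closed elliptic disc with foci $\pm1$ and semi-axes $(r\pm1)/(2\sqrt r)$. Let $\psi$ be the conformal map of its interior onto the unit disc with $\psi(0)=0$ and positive derivative at $0$. It is odd, real on the real axis, and extends continuously to $E$. Schwarz's formula \cite[Ch.~VI]{Neh} states that
\[
\psi(s)=\sqrt{\mathsf k}\;\mathrm{sn}\big((2\mathsf K/\pi)\arcsin s;\mathsf k\big),
\]
where $\mathsf K$ is the complete elliptic integral and the nome of the modulus $\mathsf k$ is the squared ratio of the difference of the semi-axes to their sum. Here the nome is $1/\kappa$, so
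\begin{equation}\label{psi}
\psi(1)=\lambda^{1/4}.
\end{equation}

We use two facts about operators on a complex Hilbert space. First, a contraction $\Phi$ satisfies von Neumann's inequality $\|P(\Phi)\|\le\max_{|\zeta|\le1}\|P(\zeta)\|$ for all square matrix polynomials $P$. Second, by Paulsen's theorem \cite{Pau}, an operator that satisfies this inequality up to a constant factor, independent of $P$ and of its size, is a contraction for an equivalent Hilbert norm.

\begin{lemma}\label{l1}
Let a complex vector space be a Hilbert space for each of two norms with $a\|y\|_2^2\le\|y\|_1^2\le a\kappa\|y\|_2^2$. Let $\Pi_j$ be an orthogonal projection for the $j$th norm, and let $T$ be the restriction of $\Pi_2\Pi_1$ to the range $\Y$ of $\Pi_2$. Then there are polynomials $\varphi_n$ with $\varphi_n(0)=0$ and $\varphi_n(1)\to\sqrt\lambda$ such that $\varphi_n(T)$ converges in operator norm, and the limit $\Phi$ is a contraction for an equivalent Hilbert norm on $\Y$.
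\end{lemma}

\begin{proof}
All operator norms refer to $\|\cdot\|_2$. The reflection $S_j=2\Pi_j-I$ is an isometry for the $j$th norm. Hence $U=S_1S_2$ and $U^{-1}=S_2S_1$ have norm at most $r$. For $y\in\Y$ we have $(U+U^{-1})y=2\Pi_2S_1y=4Ty-2y$. Thus
\[
T=\tfrac14(U+2I+U^{-1})\big|_{\Y}.
\]

The set $\Omega=\{s^2:s\in E\}$ is an elliptic disc with boundary $\{(\zeta+2+\zeta^{-1})/4:|\zeta|=r\}$. Let $P$ be a square matrix polynomial with $\|P\|\le1$ on $\Omega$, and write
\[
P\big(\tfrac14(\zeta+2+\zeta^{-1})\big)=P_0+P_+(\zeta)+P_+(\zeta^{-1}),\qquad P_+(\zeta)=\sum_{j\ge1}P_j\zeta^j .
\]
Cauchy's estimate gives $\|P_j\|\le r^{-j}$. On $|\zeta|=r$ it follows that $\|P_+(\zeta^{-1})\|\le1/(\kappa-1)$, and hence that $\|P_+(\zeta)\|\le2+1/(\kappa-1)$. Applying von Neumann's inequality to $U/r$ and $U^{-1}/r$, and rescaling, we obtain for every $P$
\begin{equation}\label{cb}
\|P(T)\|\le\Big(5+\frac2{\kappa-1}\Big)\max_\Omega\|P\|.
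\end{equation}

Since $\psi$ is odd, $\varphi(s^2)=\psi(s)^2$ defines a function that is continuous on $\Omega$ and analytic inside. It satisfies $|\varphi|\le1$, $\varphi(0)=0$ and $\varphi(1)=\sqrt\lambda$. By Mergelyan's theorem it is a uniform limit on $\Omega$ of polynomials $\varphi_n$, which we may take to vanish at $0$. By \eqref{cb}, $\varphi_n(T)$ converges to an operator $\Phi$. Applying \eqref{cb} to $P\circ\varphi_n$ and passing to the limit shows that $\Phi$ satisfies the hypothesis of Paulsen's theorem.
\end{proof}

\begin{remark}
Passing from two projections to a product of reflections is classical. The splitting of a function on an annulus used for \eqref{cb} follows Shields \cite{Shi}.
\end{remark}

\subsection{Results of the follower and the leader}

Fix a $\sigma$-fading equilibrium and a stage $\tau$. Let $\X$ be the space of control sequences $(u_k)_{k\ge\tau}$ that have finite cost from $x_\tau=0$. The sums $\sum_{k\ge\tau}\beta^kc^i$ define two inner products $\langle\cdot,\cdot\rangle_i$ on $\X$, which are equivalent by \eqref{conf}. Since the control weights are positive definite, each coordinate is continuous, and $\X$ is complete by Fatou's lemma.

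For $k\ge\tau$, let $h^i_k\eta\in\X$ be the play described in (E2) when player $i$ is the one who deviates. Let $\X^i_k$ be the range of the linear map $h^i_k$, and let $\X^i$ be the closed span of the $\X^i_k$, $k\ge\tau$. Let $\Pi_i$ be the projection onto $\X^i$ that is orthogonal for $\langle\cdot,\cdot\rangle_i$. Sums of subspaces below start at $j=\tau$.

\begin{lemma}\label{l2}
\textup{(a)} $\Pi_f\X^l_k\subset\sum_{j<k}\X^f_j$ and $\Pi_l\X^f_k\subset\sum_{j\le k}\X^l_j$.

\textup{(b)} Every $z\in\V_\tau$ satisfies $\Pi_fz=\Pi_lz=0$.

\textup{(c)} Every $z\in\V_\tau$ has a decomposition $z=z^f+z^l$, linear in $z$, with $z^i\in\X^i$ and
\[
\dist\Big(z^i,\sum_{j<N}\X^i_j\Big)=o(\rho^N)\qquad\text{as }N\to\infty .
\]
\end{lemma}

\begin{proof}
Let $y\in\X$ continue a history with $x_\tau=0$, and suppose that $y$ obeys the strategies from player $i$'s move at stage $k$ onwards. By linearity, $y+h^i_k\eta$ is the play that results if player $i$ adds $\eta$ at that move. By (E1) its cost to player $i$ is least at $\eta=0$. Hence
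\begin{equation}\label{foc}
\langle y,h^i_k\eta\rangle_i=0\qquad\text{for all }\eta .
\end{equation}
Taking $y=z$ gives (b).

Now take for $y$ the play after a single deviation at an earlier move. Then \eqref{foc} shows that the spaces $\X^i_k$, $k\ge\tau$, are mutually orthogonal for $\langle\cdot,\cdot\rangle_i$. It also shows that $\X^l_k$ is $f$-orthogonal to $\X^f_j$ for $j\ge k$, and that $\X^f_k$ is $l$-orthogonal to $\X^l_j$ for $j>k$. This proves (a).

For (c), let $\eta^i_k$ be player $i$'s control at stage $k$ in $z$, minus what its strategy would prescribe if $z$ were preceded by the zero history. These vectors are linear in $z$ and determine $z$ move by move. Therefore
\[
z=\sum_{k\ge\tau}h^f_k\eta^f_k+\sum_{k\ge\tau}h^l_k\eta^l_k
\]
coordinatewise. The sequence $z$ does obey the strategies after some history $(x_j,u_j)_{j<\tau}$ with $x_\tau=0$. Hence
\[
\eta^f_k=\sum_{j<\tau}(G_{k,j}x_j+H_{k,j}u_j)=o(\sigma^k),
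\]
and likewise $\eta^l_k=o(\sigma^k)$. By (E2), $h^i_k\eta^i_k$ has norm $o(\rho^k)$. Since $\rho<1$, both series converge in $\X$, with tails $o(\rho^N)$. Their sums are $z^f$ and $z^l$.
\end{proof}

\subsection{The bound on the memory dimension}

Define
\begin{equation}\label{pstar}
p^*=\begin{cases}
0,&\beta\sigma^2\le\lambda,\\[3pt]
\left\lceil \dfrac{m\log\lambda}{\log(\beta\sigma^2)}\right\rceil-1,&\beta\sigma^2>\lambda .
\end{cases}
\end{equation}
In the second case, $p^*$ is the largest integer $p$ with $\lambda^m<\rho^{2p}$, and $p^*\ge m$.

\begin{theorem}\label{t1}
Let the game have conflict at most $\kappa$, and let $\beta\sigma^2<1$. Then every $\sigma$-fading equilibrium satisfies $p_\tau\le p^*$ for all $\tau$. In particular, if $\beta\sigma^2\le\lambda(\kappa)$, every $\sigma$-fading equilibrium is a feedback equilibrium.
\end{theorem}

\begin{proof}
Suppose $p=p_\tau\ge1$. We show that $\lambda<\rho^2$ and $\lambda^m<\rho^{2p}$.

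Complexify all spaces. Let $i$ be a player with $m$ controls, let $i'$ be the other player, and let $T$ be the restriction of $\Pi_i\Pi_{i'}$ to $\X^i$. Put $\Y_N=\sum_{j<\tau+N}\X^i_j$, so that $\Y_0=\{0\}$. Whichever player $i$ is, Lemma \ref{l2}(a) gives
\begin{equation}\label{low}
T\Y_{N+1}\subset\Y_N,\qquad\text{while}\qquad \dim\Y_{N+1}-\dim\Y_N\le m .
\end{equation}

For $z\in\V_\tau$, parts (b) and (c) give $z^{i'}=-\Pi_{i'}z^i$ and $z^i=-\Pi_iz^{i'}$. Hence $z\mapsto z^i$ is injective and $Tz^i=z^i$. The image $\mathcal W$ of this map is thus a $p$-dimensional space of fixed vectors of $T$.

The hypothesis of Lemma \ref{l1} is symmetric in the two norms, so the lemma applies to $T$. The resulting operator satisfies
\[
\Phi\Y_{N+1}\subset\Y_N,\qquad \Phi y=\sqrt\lambda\,y\quad(y\in\mathcal W).
\]
Work in the Hilbert norm for which $\Phi$ is a contraction. Let $\Gamma_N$ be the matrix of the Hermitian form $y\mapsto\dist(y,\Y_N)^2$ in an orthonormal basis of $\mathcal W$. Then $\Gamma_0=I$. For $y\in\mathcal W$ and $\tilde y\in\Y_{N+1}$,
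\[
\sqrt\lambda\,\dist(y,\Y_N)\le\|\Phi y-\Phi\tilde y\|\le\|y-\tilde y\|.
\]
Consequently
\[
\lambda\Gamma_N\le\Gamma_{N+1}\le\Gamma_N .
\]
By \eqref{low}, $\Gamma_N-\Gamma_{N+1}$ has rank at most $m$. So the eigenvalues of $\Gamma_N^{-1}\Gamma_{N+1}$ lie in $[\lambda,1]$, and at most $m$ of them differ from $1$. By induction,
\[
\Gamma_N\ge\lambda^NI,\qquad\det\Gamma_N\ge\lambda^{mN}.
\]

On the other hand, Lemma \ref{l2}(c) gives $\|\Gamma_N\|=o(\rho^{2N})$. Therefore $\lambda^N=o(\rho^{2N})$ and $\lambda^{mN}=o(\rho^{2pN})$, which are the two strict inequalities required.
\end{proof}

\begin{remark}
By Remark \ref{real}, the value functions of a $\sigma$-fading equilibrium are quadratic forms in at most $n+p^*$ variables, although the strategies may use the entire past. Strategies with finitely many lags are $\sigma$-fading for every $\sigma>0$, so they give only feedback equilibria. This special case also follows from the argument of \cite{BV,BMM}.
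\end{remark}

\begin{remark}
The proof does not require constant coefficients. It uses \eqref{conf} only to compare the total costs of trajectories that start from the zero state.
\end{remark}

\subsection{The determination of extremal games}

We now show that Theorem \ref{t1} cannot be improved. Multiply $(x_k,u_k)$ by $\beta^{k/2}$ and $A,B_1,B_2$ by $\sqrt\beta$. This reversible change removes the discount, preserves time-invariance and conflict, and turns $\sigma$-fading into $\rho$-fading. So in the proofs we take $\beta=1$ and $\sigma=\rho$.

Let both players have $m$ controls. We describe a game by two real quadratic forms $F^f,F^l$ on two-sided square-summable sequences $(u_k)_{k\in\mathbb Z}$, and use the same letters for the associated bilinear forms. Let $\mathcal F_L$ be the finite-dimensional space of forms that are invariant under the shift of stages and do not couple stages more than $L$ apart. Call a pair in $\mathcal F_L$ \emph{admissible} if, for some $\delta>0$,
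\begin{equation}\label{adm}
\Theta_1:=rF^f-F^l\ge2\delta\sum_k|u_k|^2,\qquad
\Theta_2:=rF^l-F^f\ge2\delta\sum_k|u_k|^2 .
\end{equation}
This is an open condition, and it implies that $F^f$ and $F^l$ are positive definite.

\begin{lemma}\label{l3}
For every admissible pair there is a game with conflict at most $\kappa$ and state $x_k=(u_{k-1},\dots,u_{k-L-1})$ with the following property. Read $x_0$ as a list of past controls, preceded by zeros. Then $J^i-F^i(u)$ depends only on $x_0$ if the controls are square-summable, and $J^i=\infty$ otherwise.
\end{lemma}

\begin{proof}
By the matrix Fej\'er--Riesz theorem \cite{RR}, a matrix trigonometric polynomial of degree at most $L$ that has real coefficients and is positive definite on the circle equals $W^*W$ for a real matrix polynomial $W$ of degree at most $L$. Apply this to the symbol of $\Theta_j-\delta\sum|u_k|^2$. We obtain matrices $W_j$ such that
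\begin{equation}\label{cj}
\Theta_j(u)=\sum_{k\in\mathbb Z}c_j(x_k,u_k),\qquad c_j(x,u)=|W_jx|^2+\delta|u|^2 .
\end{equation}
Set $c^f=(rc_1+c_2)/(\kappa-1)$ and $c^l=(c_1+rc_2)/(\kappa-1)$. These stage costs have the form required in Section 2, and $r^{-1}c^l\le c^f\le rc^l$. Their sums over $\mathbb Z$ are $F^f$ and $F^l$, and the terms with $k<0$ depend only on $x_0$.
\end{proof}

Fix an integer $p\ge m$ with $\lambda^m<\rho^{2p}$, and choose $\alpha$ with
\[
\lambda^{1/4}<\alpha<\rho^{p/(2m)} .
\]
The odd function $\omega\mapsto\psi^{-1}(\lambda^{1/4}\omega/\alpha)$ is analytic near the closed unit disc and maps that disc into the interior of $E$. By \eqref{psi} it equals $1$ at $\alpha$. Take a sufficiently long Taylor polynomial and divide it by its value at $\alpha$. This gives a real polynomial $g$ such that
\begin{equation}\label{g}
\alpha g(\alpha^2)=1,\qquad \omega g(\omega^2)\in\operatorname{int}E\quad\text{for }|\omega|=1 .
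\end{equation}

List the leader's scalar controls in one sequence $v$ and the follower's in one sequence $w$, so that stage $k$ contains the indices $mk,\dots,mk+m-1$. Let $(Zv)_t=v_{t+p}$ and $d=(r+r^{-1})/2$. With the usual inner product of $\ell^2$, define
\begin{equation}\label{forms}
\begin{aligned}
F^l&=\|v\|^2+d\|w\|^2+2\langle v,g(Z)w\rangle,\\
F^f&=\|w\|^2+d\|v\|^2+2\langle w,Zg(Z)v\rangle .
\end{aligned}
\end{equation}
These forms belong to $\mathcal F_L$ for some $L\ge p$.

Let $\mathcal B$ be the space of sequences on the stages $k\ge0$ with $Zv=\alpha^2v$ and $w=-\alpha v$. It is $p$-dimensional and shift-invariant. Hence its elements can be written as $u_k=C\Lambda^k\xi$, $\xi\in\R^p$, where $(C,\Lambda)$ is observable and $\Lambda^p=\alpha^{2m}I$. In particular, $\Lambda$ is invertible and has spectral radius less than $\rho$.

\begin{lemma}\label{l4}
The pair \eqref{forms} is admissible. The derivative of $F^i$ with respect to a scalar control of player $i$ involves only that control and later moves of the other player. At stages $k\ge0$ it vanishes on $\mathcal B$.
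\end{lemma}

\begin{proof}
We have
\[
\Theta_2=(r-d)\|v\|^2+(rd-1)\|w\|^2+2\big\langle v,[rg(Z)-Z^{-1}g(Z^{-1})]w\big\rangle .
\]
The two diagonal coefficients are positive, with product $(r^2-1)^2/(4r)$. Since $Z$ is unitary, the operator in brackets has norm at most the maximum of $|rs-\bar s|$ over $s=\omega g(\omega^2)$, $|\omega|=1$. The inequality
\[
|rs-\bar s|^2=(r-1)^2(\operatorname{Re}s)^2+(r+1)^2(\operatorname{Im}s)^2<\frac{(r^2-1)^2}{4r}
\]
says exactly that $s\in\operatorname{int}E$. So \eqref{g} gives \eqref{adm} for $\Theta_2$. For $\Theta_1$, exchange $v$ and $w$; the operator is then $rZg(Z)-g(Z^{-1})$, which obeys the same bound.

The derivatives in question are $2(v+g(Z)w)_t$ for the leader and $2(w+Zg(Z)v)_t$ for the follower. They involve only later moves of the opponent, because the follower moves second and $p\ge m$. They vanish on $\mathcal B$ because $\alpha g(\alpha^2)=1$.
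\end{proof}

\begin{theorem}\label{t2}
Let $\lambda(\kappa)<\beta\sigma^2<1$ and $m_1,m_2\ge1$. There is a game with conflict at most $\kappa$ and a controllable system \eqref{sys} that has a time-invariant $\sigma$-fading equilibrium with $p_\tau=p^*$ for all large $\tau$. Its strategies can be written as functions of the present and past states alone. Hence the answer to Problem \ref{p1} is \eqref{pstar}.
\end{theorem}

\begin{proof}
We may assume $m_1=m_2=m$. Surplus controls can be given zero columns in \eqref{sys}, unit weights in both costs, and the strategy zero. Take $p=p^*$ above.

\emph{The strategies.} Since $(\Lambda',C')$ is controllable and $\Lambda$ is similar to $\Lambda'$, there is $D\in\R^{p\times2m}$ with $(\Lambda,D)$ controllable. For small $\varepsilon\ne0$, prescribe the controls $C\xi_k$, where
\begin{equation}\label{filter}
\xi_{k+1}=\Lambda\xi_k+\varepsilon D(u_k-C\xi_k),\qquad\xi_0=0 .
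\end{equation}
The matrix $\Lambda-\varepsilon DC$ is invertible and has spectral radius less than $\rho$. So these strategies are time-invariant and $\rho$-fading. They depend only on the states, since $u_j$ is a block of $x_{j+1}$.

\emph{The costs.} Let $h^c$ be the play after a unit deviation in the scalar control $c$ at stage $0$, extended by zeros to the past. It is square-summable and affine in $\varepsilon$, and for $\varepsilon=0$ it is a unit sequence. We seek forms $F^i_\varepsilon\in\mathcal F_L$ such that, for each control $c$ of player $i$:
\begin{itemize}
\item[(i)] $F^i_\varepsilon(h^c,e)=0$ for each unit sequence $e$ at the stages $-L,\dots,-1$;
\item[(ii)] if $i=f$, then $F^f_\varepsilon(h^c,h^{\tilde c})=0$ for each control $\tilde c$ of the leader;
\item[(iii)] $F^i_\varepsilon(h^c,b)=0$ for each $b$ in a basis of $\mathcal B$, extended by zeros to the past.
\end{itemize}
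These are finitely many homogeneous linear equations on $\mathcal F_L$, continuous in $\varepsilon$. By Lemma \ref{l4}, the forms \eqref{forms} solve them for $\varepsilon=0$.

The equations are linearly independent at $\varepsilon=0$. Indeed, (i) and (ii) then prescribe distinct coefficients of the form. The coefficients that couple $c$ to the opponent's controls at stages $1,\dots,L$ are not among them. They can give the left sides of (iii) any values, because those controls determine an element of $\mathcal B$. Hence for small $\varepsilon$ there are solutions close to \eqref{forms}. They form an admissible pair, and Lemma \ref{l3} turns them into a game with a controllable system.

\emph{Equilibrium.} Consider any history before a move of player $i$ at stage $k$. Let $y$ be the two-sided sequence obtained by following the strategies from there. It is the sum of a finitely supported sequence at stages before $k$, an element of $\mathcal B$ shifted to stage $k$ and, if $i=f$, a combination of the $h^{\tilde c}$ shifted to stage $k$. By (i)--(iii), $y$ is $F^i_\varepsilon$-orthogonal to player $i$'s sequences $h^c$ shifted to stage $k$. The same holds at every later stage.

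If player $i$ deviates at finite cost, the controls are square-summable. By \eqref{filter}, so are the deviations $u_j-C\xi_j$. The play is then $y+\tilde y$, where $\tilde y$ lies in the closed span of those shifted sequences. Therefore
\[
F^i_\varepsilon(y+\tilde y)=F^i_\varepsilon(y)+F^i_\varepsilon(\tilde y)\ge F^i_\varepsilon(y),
\]
which proves (E1).

\emph{Memory dimension.} The pair $(\Lambda-\varepsilon DC,\varepsilon D)$ is controllable, so suitable controls steer $\xi$ to any value in $p$ stages. A further $L+1$ stages of zero controls make $x=0$ and act invertibly on $\xi$. Thus $\V_\tau$ is a shifted copy of $\mathcal B$ for $\tau\ge p+L+1$.
\end{proof}

The next theorem shows that memory can also lower the leader's cost immediately above the threshold.

\begin{theorem}\label{t3}
Let $\lambda(\kappa)<\beta\sigma^2<1$. There are a game with $m_1=m_2=1$ and conflict at most $\kappa$, and an initial state $x^*$, such that:
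\begin{itemize}
\item[\textup{(a)}] from $x^*$, the play of some time-invariant $\sigma$-fading equilibrium minimizes $J^l$ over all control sequences of both players;
\item[\textup{(b)}] feedback equilibria with constant gains exist, and each of them gives a strictly larger $J^l$ from $x^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $m=p=1$ in \eqref{forms}, and let $b_k=(v_k,w_k)=(1,-\alpha)\alpha^{2k}$. Along $b$, half the derivative of $F^l$ with respect to $w_k$ is $\mu\alpha^{2k}$, where $\mu=g(\alpha^{-2})-\alpha d$. A small change of $d$ preserves Lemma \ref{l4}, so we may assume $\mu\ne0$. Take $N\ge L+2$ so large that
\[
\gamma=\frac{\mu}{\alpha(\alpha^{2N}+\alpha^{-2N})}
\]
satisfies $r|\gamma|\le\delta/4$. Put $N_1=L+N+2$.

\emph{The game.} The state consists of $L+1$ lags of $v$, $N+1$ lags of $w$, and a register $(e^0,\dots,e^{N_1+1})$ with $e^0_{k+1}=0$ and $e^j_{k+1}=e^{j-1}_k$. Let $q_k=e^{N_1+1}_k$. We realize the costs
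\[
\hat F^l=F^l+2\gamma\sum_kw_kw_{k+N},\qquad \hat F^f=F^f+2\sum_{k\ge0}q_kv_{k-1}.
\]
To do so, put $(\gamma_1,\gamma_2)=(-\gamma,r\gamma)$ and $(\nu_1,\nu_2)=(r,-1)$, and replace the term $\delta|u_k|^2$ of $c_j$ in \eqref{cj} by
\[
\tfrac\delta2|u_k|^2+\Big[\tfrac\delta4\big(w_{k-1}^2+w_{k-1-N}^2\big)+2\gamma_jw_{k-1}w_{k-1-N}\Big]+\tfrac\delta2\Big(v_{k-1}+\tfrac{2\nu_j}{\delta}q_k\Big)^2 .
\]
The last two terms are positive semi-definite forms in the state. Combining $c_1$ and $c_2$ as in Lemma \ref{l3} gives a game with conflict at most $\kappa$ in which $J^i-\hat F^i$ depends only on $x_0$.

Let $x^*$ have the values $b_k$, $k<0$, as its lags and $(1,0,\dots,0)$ as its register. From $x^*$, the added term of $\hat F^f$ is $2v_{N_1}$.

\emph{Proof of (a).} Consider the strategies $u_k=\sum_{j\le k}b_{k-j}e^0_j=b_ke^0_0$. They are $\rho$-fading and do not react to controls. The term added to each player's cost involves only the opponent's controls. Hence Lemma \ref{l4} and convexity show that they form an equilibrium. For the same reason the zero feedback is an equilibrium.

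From $x^*$ the play is $b$. By the choice of $\gamma$, all derivatives of $\hat F^l$ at stages $k\ge0$ vanish along it. So $b$ is the unique minimizer of $J^l$.

\emph{Proof of (b).} Suppose that a feedback equilibrium with constant gains plays $b$ from $x^*$. Let $(v^f_j,w^f_j)_{j\ge0}$ be its play from the zero state after a unit deviation of the follower at stage $0$. Then $v^f_0=0$.

Along $b$, the derivative of $\hat F^f$ with respect to $w_k$ vanishes. Half its derivative with respect to $v_k$ is $\mu_1\alpha^{2k}$ for a constant $\mu_1$, plus $1$ if $k=N_1$. The follower's first-order condition at stage $k$ is therefore
\[
\mu_1\alpha^{2k}\sum_{j\ge0}\alpha^{2j}v^f_j+v^f_{N_1-k}=0,
\]
where $v^f_j=0$ for $j\le0$. Taking $k=N_1$ shows that the first term vanishes for all $k$. Hence $v^f_1=\dots=v^f_{N_1}=0$. This play stays in the $N_1$-dimensional space of lags, so the Cayley--Hamilton theorem gives $v^f\equiv0$.

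By superposition, from the zero state the leader plays zero whatever the follower does. The follower's cost is then $\sum w_k^2$, so its optimal continuation is zero. Thus both feedback gains vanish on the lags of $w$.

Next let $(v^l_j,w^l_j)_{j\ge0}$ be the play from the zero state after a unit deviation of the leader at stage $0$. For $1\le j\le N$, consider the initial state whose only nonzero entry is $w_{-j}=1$. Its equilibrium play is zero, and the leader's first-order condition there reads $\gamma w^l_{N-j}=0$. So $w^l_0=\dots=w^l_{N-1}=0$. From stage $1$ on, $(v^l,w^l)$ is generated by a recursion on the $L+1$ lags of $v$. Since $N-1\ge L+1$, we get $w^l\equiv0$.

As before, the follower then plays zero whatever the leader does, and both gains vanish on the lags of $v$. So the feedback depends only on the register, and its play from $x^*$ is eventually zero. This contradicts $b_k\ne0$.
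\end{proof}

\begin{remark}
No commitment can give the leader less than the cost in (a). Theorems \ref{t2} and \ref{t3} establish sharpness over the class of all games with the given conflict, with no bound on $n$. An individual game may admit less memory than $p^*$.
\end{remark}

\section{Numerical Examples}

Table 1 evaluates \eqref{lam} and \eqref{pstar} for $\sigma=1$ and $m=1$.

\begin{center}
\textbf{Table 1}\quad The threshold and the largest memory dimension\\[5pt]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\kappa$&2&3&5&10&100\\ \hline
$\lambda(\kappa)$&0.99999&0.9980&0.9659&0.8024&0.1479\\ \hline
$p^*$ for $\beta=0.9$&0&0&0&2&18\\ \hline
$p^*$ for $\beta=0.99$&0&0&3&21&190\\ \hline
\end{tabular}
\end{center}

As $\kappa\to\infty$ we have $\lambda\sim16/\kappa$. As $\kappa\to1$, Jacobi's imaginary transformation gives $1-\lambda\sim16\exp(-\pi^2/\log\kappa)$. Players with similar costs must therefore be exponentially patient before fading memory can matter.

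First, consider the coefficients used in \cite{LXZ}: $A=3$, $B_1=B_2=1$, $(Q,R_1,R_2)=(2,1,10)$ and $(\bar Q,\bar R_1,\bar R_2)=(1,1,2)$. The conflict is $5$, and $\sqrt{\lambda(5)}\approx0.9828$. On the undiscounted infinite horizon, every $0.982$-fading equilibrium of this game is a feedback equilibrium. So an improvement over feedback of the kind reported there cannot be sustained in equilibrium by one lag, by any finite number of lags, or by infinitely many lags that fade at that rate.

Second, a very small game already comes close to the bound. Let $n=m_1=m_2=1$, $A=0$, $B_1=B_2=1$, $Q=\bar Q=0$, $R_1=\bar R_2=1$, $R_2=\bar R_1=11$ and $\beta=1$, so that $\kappa=121$. List the moves in order as $y_0,y_1,\dots$, and prescribe $y_t=\xi_t$, where
\[
\xi_{t+1}=\tfrac35\xi_t-\tfrac4{15}y_t,\qquad\xi_0=0 .
\]
Under compliance $\xi_{t+1}=\xi_t/3$. The remaining cost is then $\frac94\xi_t^2$ for the mover and $\frac{45}4\xi_t^2$ for the other player. For any move $y_t$,
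\[
y_t^2+\tfrac{45}4\xi_{t+1}^2=\tfrac94\xi_t^2+\tfrac95(y_t-\xi_t)^2 .
\]
Since $\xi_t\to0$ along every play of finite cost, summing over the moves proves (E1). This equilibrium is not a feedback, and its gains decay by the factor $9/25=0.36$ per stage. Theorem \ref{t1} excludes every factor below $\sqrt{\lambda(121)}\approx0.352$.

\section{Conclusion}

For linear subgame-perfect strategies with fading memory and bounded deviation costs, we have determined the largest memory dimension in LQ leader-follower games with a given discount factor and conflict. It is zero exactly when $\beta\sigma^2\le\lambda(\kappa)$. Above this threshold it is finite and independent of the state dimension, and memory can give the leader its team optimum in cases where no constant linear feedback equilibrium does. Nonlinear strategies, memory that does not fade, and simultaneous moves are not covered by these results.

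\begin{thebibliography}{99}
\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed., SIAM, 1999.
\bibitem{BS} T. Ba\c{s}ar and H. Selbuz, Closed-loop Stackelberg strategies with applications in the optimal control of multilevel systems, \emph{IEEE Trans. Automat. Control} 24 (1979), 166--179.
\bibitem{Tol} B. Tolwinski, Closed-loop Stackelberg solution to a multistage linear-quadratic game, \emph{J. Optim. Theory Appl.} 34 (1981), 485--501.
\bibitem{HHHP} C. Hern\'andez, N. Hern\'andez Santib\'a\~nez, E. Hubert and D. Possama\"{\i}, Closed-loop equilibria for Stackelberg games: a story about stochastic targets, arXiv:2406.19607.
\bibitem{SC} M. Simaan and J. B. Cruz, Jr., Additional aspects of the Stackelberg strategy in nonzero-sum games, \emph{J. Optim. Theory Appl.} 11 (1973), 613--626.
\bibitem{NLZ} Y.-H. Ni, L. Liu and X. Zhang, Deterministic dynamic Stackelberg games: time-consistent open-loop solution, arXiv:2203.04103.
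\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317.
\bibitem{LXZ} H. Li, J. Xu and H. Zhang, Closed-loop Stackelberg strategy for linear-quadratic leader-follower game, arXiv:2212.08977.
\bibitem{BV} V. Bhaskar and F. Vega-Redondo, Asynchronous choice and Markov equilibria, \emph{J. Econom. Theory} 103 (2002), 334--350.
\bibitem{BMM} V. Bhaskar, G. J. Mailath and S. Morris, A foundation for Markov equilibria in sequential games with finite social memory, \emph{Rev. Econom. Stud.} 80 (2013), 925--948.
\bibitem{LM} R. Lagunoff and A. Matsui, Asynchronous choice in repeated coordination games, \emph{Econometrica} 65 (1997), 1467--1477.
\bibitem{Yoon} K. Yoon, A folk theorem for asynchronously repeated games, \emph{Econometrica} 69 (2001), 191--200.
\bibitem{Neh} Z. Nehari, \emph{Conformal Mapping}, McGraw-Hill, 1952.
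\bibitem{Pau} V. I. Paulsen, Every completely polynomially bounded operator is similar to a contraction, \emph{J. Funct. Anal.} 55 (1984), 1--17.
\bibitem{Shi} A. L. Shields, Weighted shift operators and analytic function theory, in \emph{Topics in Operator Theory}, Math. Surveys 13, Amer. Math. Soc., 1974, 49--128.
\bibitem{RR} M. Rosenblum and J. Rovnyak, \emph{Hardy Classes and Operator Theory}, Oxford University Press, 1985.
\end{thebibliography}

\end{document}
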